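\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A short proof of the optimality of a sine transform based preconditioner
for a fourth-order scheme for Riesz space fractional diffusion equations
with variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of the spectral bound of
Huang, Qu, Hon and Lei for their sine transform based preconditioner. The bound
concerns a fourth-order scheme for Riesz space fractional diffusion equations on a
box of any dimension, with orders in $(1,2)$ and a variable coefficient lying between
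two positive constants. The known proof rests on a Gershgorin-type analysis of a
Toeplitz--Hankel pencil. We replace that analysis by one line, which compares the
quadratic forms at a vector and at its entrywise absolute value. All the positivity
required for this comparison comes from one application of discrete Fourier inversion.
A further short calculation improves the constants $3/8$ and $2$ in the bound to
$1/2$ and $23/12$.
\end{abstract}

\begin{keyword}
Riesz space fractional diffusion equations \sep Fourth-order fractional centered
difference \sep Toeplitz matrices \sep $\tau$ preconditioner \sep Spectral equivalence
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fractional diffusion operators are non-local, so their discretizations are dense, and
they become ill-conditioned as the mesh is refined. On uniform grids they have Toeplitz
structure. This makes the preconditioned conjugate gradient (PCG) method attractive,
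provided that one has a cheap preconditioner whose quality does not deteriorate with the
mesh size.

The model considered here is
\begin{equation}\label{model}
r(\boldsymbol{x},t)\frac{\partial u}{\partial t}
=\sum_{i=1}^d K_i\frac{\partial^{\alpha_i}u}{\partial|x_i|^{\alpha_i}}
+f(\boldsymbol{x},t),
\qquad \boldsymbol{x}\in\Omega=\prod_{i=1}^d(\check a_i,\hat a_i),
\end{equation}
with given initial data and homogeneous Dirichlet conditions. Here $d\ge1$, $K_i>0$,
the Riesz derivatives have orders $\alpha_i\in(1,2)$, and $r$ lies between two positive
constants. Huang, Qu, Hon and Lei \cite{HQHL} discretized \eqref{model} by the
Crank--Nicolson (CN) method and the fourth-order fractional centered difference (4FCD)
formula of Ding and Li \cite{DL}, and introduced a sine transform based preconditioner.
Their main result \cite[Theorem 3.1]{HQHL} places the preconditioned spectrum in
\[
\big[\min\{\check r/\hat r,\,3/8\},\ \max\{\hat r/\check r,\,2\}\big],
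\]
where $\check r$ and $\hat r$ are the extreme values of $r$ at the current time level.

The substance of that result lies in earlier papers. For the shifted Gr\"unwald
discretization, Huang, Lin, Ng and Sun \cite{HLNS} showed that preconditioning by the
natural $\tau$ matrix \cite{BD} gives eigenvalues in $(1/2,3/2)$. They first obtain
positive definiteness from the eigenvalue formula for $\tau$ matrices and determine the
signs of the entries. They then take an eigenvector of the pencil formed by the Hankel
correction and the $\tau$ matrix, isolate its largest component, and estimate the row
sums that appear. Zhang, Yu and Wang \cite{ZYW} obtained the same interval for the
second-order centered formula, and it is also the basic tool in \cite{LN,LH,SZGS}.
The 4FCD coefficients are in general not monotone. Qu, Huang, Hon and Lei
\cite[Lemma 4.5]{QHHL} therefore passed through the second-order matrices, using a
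theorem on Toeplitz pencils and the commutativity of $\tau$ matrices, and reached the
interval $(3/8,2)$. This one-dimensional bound is quoted in \cite{HQHL}. More recently,
Wszo{\l}a \cite{W} bounded the second-order matrix from above by a fractional power of
the discrete Dirichlet Laplacian, using Jensen's operator inequality. That power differs
from the natural $\tau$ matrix, whose symbol is truncated.

The present paper offers the following.
\begin{itemize}
\item We prove \cite[Theorem 3.1]{HQHL} in full, assuming none of the spectral results
above; see Theorem \ref{main}. The eigenvector and row sum analysis is replaced by the
single line \eqref{key}. The pair of identities \eqref{gram} supplies the positivity used
in that line, and also takes the place of the diagonalization and commutativity of $\tau$
matrices. Apart from elementary linear algebra and Fourier inversion, we use only the
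classical formula \eqref{coef} for the difference coefficients.
\item Under the same assumptions, we improve the constants $3/8$ and $2$ to $1/2$ and
$23/12$; see Proposition \ref{sharper}. This is not needed for Theorem \ref{main}.
\end{itemize}

Several ingredients are borrowed. The sign pattern of the $\tau$ matrix was observed in
\cite[Lemma 4.2]{HLNS}, the passage through the second-order matrices is from \cite{QHHL},
and the summation over directions follows \cite{HLNS,HQHL}. Splitting a Toeplitz matrix
into a sine part and a cosine part is classical; see, e.g., \cite{HR}. So is the fact that
taking absolute values does not increase a quadratic form with nonpositive off-diagonal
entries \cite{BeD}; see \cite{N} for fractional Laplacians. What appears to be new is that
these last two facts together give the bound at once.

Section 2 recalls the scheme and the properties of its coefficients. Section 3 defines the
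preconditioner and proves the main theorem. Section 4 sharpens the constants, and Section 5
concludes.

\section{Fully-Discrete Scheme}

For real symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For a
real, even, continuous $2\pi$-periodic function $p$ with Fourier coefficients $p_k$, let
$\mathcal T_n(p)=(p_{j-k})_{j,k=1}^n$. Expanding the square shows that
\begin{equation}\label{form}
v^T\mathcal T_n(p)v=\frac1{2\pi}\int_{-\pi}^{\pi}p(\theta)
\Big|\sum_{j=1}^n v_je^{\mathbf ij\theta}\Big|^2\,\mathrm d\theta,
\qquad v\in\mathbb R^n .
\end{equation}

Fix $\alpha\in(1,2)$ and $n\ge1$, and put
\[
g(\theta)=(2-2\cos\theta)^{\alpha/2},\qquad
q(\theta)=1+\frac{\alpha}{24}(2-2\cos\theta)\in\Big[1,\frac43\Big].
\]
The second-order \cite{O,CD} and fourth-order \cite{DL} fractional centered difference
matrices are, respectively,
\[
\hat S_n^{(\alpha)}=\mathcal T_n(g),\qquad S_n^{(\alpha)}=\mathcal T_n(qg).
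\]
The Fourier coefficients of $g$ are \cite{O,CD}
\begin{equation}\label{coef}
g_k=g_{-k}=\frac{(-1)^k\,\Gamma(\alpha+1)}
{\Gamma(\frac\alpha2-k+1)\,\Gamma(\frac\alpha2+k+1)} .
\end{equation}
We need the following standard properties, whose proof is included for completeness.

\begin{lemma}\label{coeflemma}
We have $g_1<g_2<\cdots<0$, and for all real $\theta$,
\[
\sigma(\theta):=g_0+2\sum_{k=1}^{n-1}g_k\cos k\theta\ \ge\ \sigma(0)
=\Big(1+\frac{2n}{\alpha}\Big)|g_n|>0 .
\]
\end{lemma}

\begin{proof}
By \eqref{coef}, $g_0>0$ and $g_{k+1}/g_k=(2k-\alpha)/(2k+2+\alpha)$. This ratio is negative
for $k=0$ and lies in $(0,1)$ for $k\ge1$, which gives the first claim and
$\sigma(\theta)\ge\sigma(0)$. The same ratio shows that $\delta_k=-(1+2k/\alpha)g_k$
satisfies $\delta_1=g_0$ and $\delta_{k+1}=\delta_k+2g_k$. Hence $\sigma(0)=\delta_n$.
\end{proof}

Now take a time step $\Delta t$ and $n_i$ interior grid points in the $i$-th direction, with
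spacing $h_i=(\hat a_i-\check a_i)/(n_i+1)$. Write $n_i^-=\prod_{j<i}n_j$,
$n_i^+=\prod_{j>i}n_j$ and $\eta_i=K_i\Delta t/(2h_i^{\alpha_i})>0$. The CN-4FCD scheme of
\cite{HQHL} reads
\begin{equation}\label{scheme}
(D^{m+\frac12}+T)\mathbf u^{m+1}=(D^{m+\frac12}-T)\mathbf u^m+\Delta t\,\mathbf f^{m+\frac12},
\qquad
T=\sum_{i=1}^d\eta_i\,I_{n_i^-}\otimes S_{n_i}^{(\alpha_i)}\otimes I_{n_i^+},
\end{equation}
where the diagonal matrix $D^{m+\frac12}$ holds the grid values of $r$ at time
$(m+\frac12)\Delta t$. The stability and convergence of \eqref{scheme} are separate questions,
treated in \cite{HQHL}, and play no role here.

\section{Sine Transform Based Preconditioner and Its Spectral Analysis}

The natural $\tau$ matrix \cite{BD} of $\hat S_n^{(\alpha)}$ is
$\tau(\hat S_n^{(\alpha)})=\hat S_n^{(\alpha)}-H$, where $H$ is the Hankel matrix with
antidiagonals
\[
g_2,\ldots,g_{n-1},0,0,0,g_{n-1},\ldots,g_2
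\]
(and $H=0$ if $n\le2$). The one-dimensional preconditioner of \cite{QHHL} is
\[
P_n^{(\alpha)}=Q\,\tau(\hat S_n^{(\alpha)}),\qquad
Q=I_n+\frac{\alpha}{24}\operatorname{tridiag}(-1,2,-1).
\]
Let $\check r^{m+\frac12}$ and $\hat r^{m+\frac12}$ be the minimum and maximum of $r$ at time
$(m+\frac12)\Delta t$. Let $\bar r^{m+\frac12}$ be any number between them, such as their
arithmetic or geometric mean. The preconditioner of \cite{HQHL} for \eqref{scheme} is
\begin{equation}\label{prec}
P_\tau^{m+1}=\bar r^{m+\frac12}I
+\sum_{i=1}^d\eta_i\,I_{n_i^-}\otimes P_{n_i}^{(\alpha_i)}\otimes I_{n_i^+}.
\end{equation}

In the three lemmas below we drop $n$ and $\alpha$ from the notation and write
$\hat P=\tau(\hat S)=\hat S-H$, so that $P=Q\hat P$. Let $(\gamma_k)_{k\in\mathbb Z}$ be the
even sequence of period $2n+2$ with $\gamma_k=g_k$ for $|k|<n$ and $\gamma_n=\gamma_{n+1}=0$.
Then
\begin{equation}\label{entries}
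\hat S_{jk}=\gamma_{j-k},\qquad H_{jk}=\gamma_{j+k},\qquad 1\le j,k\le n .
\end{equation}
For $l=0,\ldots,2n+1$, put
\[
\theta_l=\frac{l\pi}{n+1},\qquad
\mathbf s_l=(\sin j\theta_l)_{j=1}^n,\qquad
\mathbf c_l=(\cos j\theta_l)_{j=1}^n,\qquad
\omega_l=\frac{\sigma(\theta_l)}{n+1}.
\]
The weights $\omega_l$ are positive by Lemma \ref{coeflemma}.

\begin{lemma}\label{gramlemma}
The matrices $\hat S-H$ and $\hat S+H$ are positive semidefinite. Indeed,
\begin{equation}\label{gram}
\hat S-H=\sum_{l}\omega_l\,\mathbf s_l\mathbf s_l^T,\qquad
\hat S+H=\sum_{l}\omega_l\,\mathbf c_l\mathbf c_l^T .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $\sigma(\theta_l)$ form the discrete Fourier transform of $(\gamma_k)$, so
inversion gives $\gamma_k=\frac12\sum_l\omega_l\cos k\theta_l$ for all $k\in\mathbb Z$.
Insert this into \eqref{entries} and use the addition formulas for $\cos(j\mp k)\theta_l$.
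\end{proof}

\begin{lemma}\label{keylemma}
We have $\frac12\hat P\preceq\hat S\preceq\frac32\hat P$.
\end{lemma}

\begin{proof}
By Lemma \ref{coeflemma}, $\gamma_1\le\cdots\le\gamma_{n+1}=0$. Moreover,
$H_{jk}=\gamma_\mu$ with $\mu=\min\{j+k,\,2n+2-j-k\}$, and $|j-k|<\mu\le n+1$. Thus all
entries of $H$ are nonpositive, and so are the off-diagonal entries
$\gamma_{|j-k|}-\gamma_\mu$ of $\hat P$. For $v\in\mathbb R^n$ and $w=(|v_j|)_{j=1}^n$, it
follows that
\begin{equation}\label{key}
2\,|v^THv|\ \le\ -2\,w^THw\ \le\ w^T\hat Pw\ \le\ v^T\hat Pv .
\end{equation}
The first inequality uses the signs of $H$, the last uses the signs of $\hat P$, and the
middle one is $\hat P+2H=\hat S+H\succeq0$. Since $\hat S=\hat P+H$, the lemma follows.
\end{proof}

\begin{lemma}\label{onedim}
The matrix $P$ is symmetric positive semidefinite, and $\frac38P\preceq S\preceq2P$.
\end{lemma}

\begin{proof}
Since $\sin j\theta_l$ vanishes at $j=0$ and $j=n+1$, we have
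$Q\mathbf s_l=q(\theta_l)\mathbf s_l$. Multiplying the first identity in \eqref{gram} by $Q$
gives
\begin{equation}\label{Pgram}
P=\sum_l q(\theta_l)\,\omega_l\,\mathbf s_l\mathbf s_l^T\succeq0 .
\end{equation}
The bounds $1\le q\le\frac43$ now give $\hat P\preceq P\preceq\frac43\hat P$ by \eqref{Pgram},
and $\hat S\preceq S\preceq\frac43\hat S$ by \eqref{form}. Together with
Lemma \ref{keylemma},
\[
\tfrac38P\preceq\tfrac12\hat P\preceq\hat S\preceq S\preceq\tfrac43\hat S
\preceq2\hat P\preceq2P . \qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 3.1]{HQHL}}]\label{main}
Let $d\ge1$, $\alpha_i\in(1,2)$, $K_i>0$ and
$0<\check r^{m+\frac12}\le\bar r^{m+\frac12}\le\hat r^{m+\frac12}$. For all $n_i\ge1$ and
$\Delta t>0$, the matrix $P_\tau^{m+1}$ is symmetric positive definite, and every eigenvalue
$\lambda$ of $(P_\tau^{m+1})^{-1}(D^{m+\frac12}+T)$ satisfies
\[
\min\left\{\frac{\check r^{m+\frac12}}{\hat r^{m+\frac12}},\frac38\right\}
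\le\lambda\le
\max\left\{\frac{\hat r^{m+\frac12}}{\check r^{m+\frac12}},2\right\}.
\]
\end{theorem}

\begin{proof}
Omit the time indices, and call the two bounds $a$ and $b$. By Lemma \ref{onedim},
$P_\tau$ is symmetric and $P_\tau\succeq\bar rI$, so it is positive definite. The choice of
$\bar r$ and Lemma \ref{onedim} give
\[
a\bar rI\preceq D\preceq b\bar rI,\qquad
aP_{n_i}^{(\alpha_i)}\preceq S_{n_i}^{(\alpha_i)}\preceq bP_{n_i}^{(\alpha_i)}
\quad(1\le i\le d).
\]
Kronecker products with identity matrices preserve $\preceq$, and so do sums with positive
weights. Hence $aP_\tau\preceq D+T\preceq bP_\tau$. The symmetric matrix
$P_\tau^{-1/2}(D+T)P_\tau^{-1/2}$, which is similar to $P_\tau^{-1}(D+T)$, therefore has its
spectrum in $[a,b]$.
\end{proof}

\begin{remark}
The ratio $b/a$ is bounded in terms of the global bounds on $r$ alone. The standard PCG error
estimate thus gives a convergence rate independent of $h_i$, $\Delta t$, $\alpha_i$ and $d$.
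\end{remark}

\section{Sharper Constants}

The preconditioner is unchanged, so we refer to \cite{HQHL} for numerical experiments. We show
instead that the sine--cosine splitting gives better constants when it is applied directly to
the fourth-order matrix.

\begin{proposition}\label{sharper}
For $\alpha\in(1,2)$ and $n\ge1$, we have $\frac12P\preceq S\preceq\frac{23}{12}P$.
Consequently, Theorem \ref{main} remains true with $3/8$ and $2$ replaced by $1/2$ and $23/12$.
\end{proposition}

\begin{proof}
Let $p$ be a real even trigonometric polynomial of degree at most $n$. The proof of
\eqref{gram} applies equally to the sequence with period $(p_{-n},\ldots,p_n,0)$. Adding the
two resulting identities gives
\begin{equation}\label{split}
2\,\mathcal T_n(p)=\frac1{n+1}\sum_l p(\theta_l)
\big(\mathbf s_l\mathbf s_l^T+\mathbf c_l\mathbf c_l^T\big).
\end{equation}
For $p=1$ the Hankel part vanishes, and the two identities read
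$\sum_l\mathbf s_l\mathbf s_l^T=\sum_l\mathbf c_l\mathbf c_l^T=(n+1)I$.

The Fourier coefficients of $g-\sigma$ vanish for $|k|<n$, and $q$ has degree one with
$q_{\pm1}=-\alpha/24$. Therefore
\[
S-\mathcal T_n(q\sigma)=\mathcal T_n\big(q(g-\sigma)\big)
=\frac{\alpha}{24}|g_n|\,(\mathbf e_1\mathbf e_n^T+\mathbf e_n\mathbf e_1^T),
\]
where $\mathbf e_j$ is the $j$-th coordinate vector. Taking $p=q\sigma$ in \eqref{split} and
using \eqref{Pgram}, we obtain
\[
2S=P+C+R,\qquad
C=\sum_l q(\theta_l)\,\omega_l\,\mathbf c_l\mathbf c_l^T,\qquad
R=\frac{\alpha}{12}|g_n|\,(\mathbf e_1\mathbf e_n^T+\mathbf e_n\mathbf e_1^T).
\]
By Lemma \ref{coeflemma}, $\|R\|_2\le\frac13|g_n|\le\frac16\sigma(0)$. Since
$q\sigma\ge\sigma(0)$, both $P$ and $C$ are bounded below by $\sigma(0)I$. Hence $C+R\succeq0$,
which is the lower bound, and $R\preceq\frac16P$. Finally, \eqref{gram} and \eqref{key} give
\[
C\preceq\tfrac43(\hat S+H)=\tfrac43(\hat P+2H)\preceq\tfrac83\hat P\preceq\tfrac83P,
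\]
so $2S\preceq(1+\frac83+\frac16)P=\frac{23}{6}P$. The proof of Theorem \ref{main} applies
unchanged with the new constants.
\end{proof}

\section{Conclusions}

We have reproved the mesh-independent spectral bound of \cite{HQHL} for orders in $(1,2)$ and a
bounded coefficient that stays away from zero. The argument rests on two facts: the cosine
counterpart $\hat S+H$ of the $\tau$ matrix is positive semidefinite, and passing to absolute
values can only increase the size of the Hankel form and decrease the $\tau$ form. The same
facts reduce the one-dimensional condition number bound from $16/3$ to $23/6$. We do not claim
that the new constants are best possible.

\end{document}
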